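# The Price of Myopia in Prediction-Powered Active Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Active testing chooses each label by minimising the variance contributed by the current round. For known nonnegative losses this rule is also optimal over the whole run. Prediction-powered active testing (PPAT) instead works with signed residuals, and we determine how much the rule can then lose. When a fraction $\rho$ of a large pool is labelled, the worst-case ratio between the variance of the myopic proposal and that of the best sequential proposal is exactly

$$\Gamma(\rho)=4\sup_{\theta>0}\ \theta\int_{1-\rho}^1x^{\theta-3}\,dx .$$

This tends to $4$ as $\rho\to0$ and diverges as $\rho\to1$. The upper bound has a finite-sample form, needs no overlap condition, and covers both the oracle proposal and the surrogate proposal under independent labels. The limit is attained under 0–1 loss by a proxy that is wrong at a single point. For equally weighted rounds the sharp constant is $4$, falling to $2$ for nonnegative losses. If labels are informative about one another, the worst-case ratio for a budget $M$ much smaller than the pool is instead $(1/4+o(1))M$.

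## 1 Introduction

Active testing estimates the risk of a model on an unlabelled pool from a small number of labels (Kossen et al., 2021). Points are drawn one at a time without replacement, and the LURE estimator of Farquhar et al. (2021) removes the selection bias. The standard proposal imitates an oracle that samples in proportion to the loss. For nonnegative losses this oracle has zero variance in every round, so it has no reason to plan ahead.

PPAT (Ashouritaklimi et al., 2026) changes this. It subtracts a centred proxy loss from each true loss, in the spirit of prediction-powered inference (Angelopoulos et al., 2023). The residuals can have both signs, in which case no proposal has zero variance. Each draw then matters twice: it contributes variance now, and it changes the pool left for later rounds. Ashouritaklimi et al. set aside the finite-horizon problem as intractable and minimise only the first effect. We ask: *how much variance could be saved by planning?*

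We call the ratio between the myopic variance and the optimal variance the **price of myopia**, and we find its worst case at every sampling fraction. For small fractions the answer is four, however large the budget and however uneven the residuals. Planning can therefore halve the standard error, and can do no more. For larger fractions the price rises along an explicit curve.

We also identify what the price depends on. At small fractions it is two for nonnegative losses, so allowing signed residuals doubles it. It is close to one when no point has an appreciable chance of being labelled. It grows linearly in the budget when one label can reveal others.

## 2 Background

Consider a pool $[N]=\{1,\dots,N\}$ with losses $\ell_i\in\mathbb R$ and known proxy losses $\widetilde\ell_i$. Their pool averages are $R$ and $\widetilde R$. The loss $\ell_i$ is revealed by labelling point $i$, and we wish to estimate $R$ from $M<N$ labels. All proofs are in Appendix A.

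### 2.1 The PPAT Estimator

Fix $\lambda\in\mathbb R$. The residuals $\zeta_i=\ell_i-\lambda(\widetilde\ell_i-\widetilde R)$ have pool average $R$. In round $m$, an index $I_m$ is drawn from a proposal $Q_m$ with full support on the unlabelled set $S_m$. The proposal may depend on all earlier indices and labels. The estimator is

$$\widehat R=\frac1M\sum_{m=1}^M\gamma_m\widehat R_m,\qquad \widehat R_m=\frac1N\Big(\frac{\zeta_{I_m}}{Q_m(I_m)}+\sum_{t<m}\zeta_{I_t}\Big). \tag{1}$$

PPAT uses the *LURE weights*

$$\gamma_m=\frac{N(N-M)}{(N-m)(N-m+1)},$$

and $\lambda=0$ gives LURE itself. We also consider *equal weights*, $\gamma_m=1$. These are the weights of Raj (1956), of the PURE estimator of Farquhar et al. (2021), and of Wu et al. (2026). Both choices make $\widehat R$ unbiased.

### 2.2 The Myopic Proposal

Until §4.3, the labels are independent with known laws $\pi_1,\dots,\pi_N$, which may be point masses. We assume that the *scores* $a_i=(\mathbb E\zeta_i^2)^{1/2}$ are positive and finite. A proposal process $Q=(Q_1,\dots,Q_M)$ is judged by $\mathcal V(Q)=\mathbb E(\widehat R-R)^2$. The *myopic proposal* minimises the current round's contribution to $\mathcal V$, and is given by

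$$Q^{\rm myo}_m(i)=\frac{a_i}{\sum_{j\in S_m}a_j}.$$

This formulation contains both proposals of Ashouritaklimi et al. (2026).

- **Oracle.** If each $\pi_i$ is a point mass at the true label, then $a_i=|\zeta_i|$ and $\mathcal V$ is the sampling variance on the fixed pool.
- **Fixed surrogate.** If $\pi_i$ is a surrogate's predictive law, then $Q^{\rm myo}$ is their root-mean-square proposal before uniform mixing. Here $\mathcal V$ is the sampling variance averaged over labels drawn from the surrogate.

## 3 The Price of Myopia

We define

$$\mathrm{PoM}=\frac{\mathcal V(Q^{\rm myo})}{\inf_Q\mathcal V(Q)},$$

with $0/0=1$. The infimum is over all proposal processes for the same estimator. These may use the laws $\pi_i$, so in the oracle case they know every label.

### 3.1 The Exact Worst Case

Set $\Gamma(0)=4$ and

$$\Gamma(\rho)=4\sup_{\theta>0}\ \theta\int_{1-\rho}^1x^{\theta-3}\,dx,\qquad 0<\rho<1 .$$

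**Theorem 3.1 (Price of myopia for PPAT).** *Use the LURE weights.*

1. *(Upper bound.) For every pool and every $1\le M<N$,*
$$\mathrm{PoM}\le e^{7/(N-M)}\,\Gamma(M/N).$$
2. *(Sharpness.) If $M\to\infty$ and $M/N\to\rho\in[0,1)$, the supremum of $\mathrm{PoM}$ over pools converges to $\Gamma(\rho)$. This remains true if the supremum is restricted to the oracle case with 0–1 loss, $\lambda=1$, and a proxy that is wrong at exactly one point.*

*Proof.* See §A.4–A.5.

Some rounded values are as follows.

| $\rho$ | $0$ | $0.05$ | $0.1$ | $0.5$ | $1-1/e$ | $0.9$ |
|---|---|---|---|---|---|---|
| $\Gamma(\rho)$ | $4$ | $4.06$ | $4.14$ | $6.03$ | $8$ | $41.3$ |

For $M=500$ and $N=10^4$, the sizes of the PPAT image benchmarks, the bound is below $4.07$. At the other extreme,

$$\Gamma(\rho)\sim\frac{2}{e\,(1-\rho)^2\log\frac1{1-\rho}}\qquad\text{as }\rho\to1. \tag{2}$$

The bound does not depend on $\lambda$. It therefore also compares the myopic proposal at its best $\lambda$ with the best joint choice of $\lambda$ and $Q$, over values of $\lambda$ with positive scores.

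### 3.2 A Worst-Case Pool

Take 0–1 loss and $\lambda=1$. Suppose the proxy is correct everywhere except at one point, where it reports an error that the model did not make. That point has residual $\widetilde R-1$, and centring gives every other point residual $\widetilde R$. After rescaling, the residuals are $1,\dots,1,-\theta$ with $\theta=(1-\widetilde R)/\widetilde R$.

The following informal calculation shows where the factor four comes from. Suppose $n$ points remain, including the exceptional one, and put $p=\theta/n$. Drawing that point with a small probability $q$ contributes variance roughly proportional to $n^2(p+q)^2/q$. The myopic choice $q=p$ minimises this.

The contribution is paid until the point is drawn, which takes about $1/q$ rounds, and is zero afterwards. If $n$ changes little in that time, the total is about $n^2(1+p/q)^2$. This equals $4n^2$ at $q=p$ and approaches $n^2$ when $p\ll q\ll1$. The LURE weights increase with $m$, which penalises the delay further and gives $\Gamma(\rho)$.

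The main work is to prove that no pool is worse. We bound the benefit of removing any one point, and show that the variance added by departing from the myopic proposal offsets enough of that benefit.

## 4 Other Weights, Losses and Surrogates

Write $\omega=(\gamma_M/\gamma_1)^2$. This is $1$ for equal weights and at most $(1-M/N)^{-4}$ for the LURE weights.

### 4.1 Equal Weights and Nonnegative Losses

**Theorem 4.1 (The constants four and two).**

1. *With equal weights, $\mathrm{PoM}\le4$ for all $M<N$. If all $\zeta_i\ge0$, then $\mathrm{PoM}\le2$. The suprema over pools converge to $4$ and $2$, respectively, as $M\to\infty$.*
2. *With the LURE weights and all $\zeta_i\ge0$, we have $\mathrm{PoM}\le2\omega$. If $M\to\infty$ and $M/N\to\rho<1$, the supremum over such pools has limit inferior at least $\Gamma(\rho)/2$. In particular, it converges to $2$ when $\rho=0$.*

*Proof.* See §A.5–A.6.

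The condition $\zeta_i\ge0$ holds for ordinary active testing with a nonnegative loss. There the oracle has price one, so the factor two is caused entirely by uncertainty about the losses.

### 4.2 Diffuse Scores

The next bound can be evaluated before any label is collected.

**Proposition 4.2 (Near-optimality for diffuse scores).** *Let $\delta$ be $M\max_i a_i$ divided by the sum of the $N-M+1$ smallest scores. For either choice of weights,*

$$\mathrm{PoM}\le1+8\omega^2\delta^2 .$$

*Proof.* See §A.6.

Here $\delta$ bounds the probability that the myopic proposal labels any given point. The gain from planning is of second order in this quantity.

### 4.3 Dependent Labels

Now let the labels have an arbitrary known joint law. The myopic proposal uses posterior scores, $a_i=\mathbb E[\zeta_i^2\mid\text{history}]^{1/2}$, which we assume remain positive. Let $\Omega=\sum_{m=2}^M(\gamma_m/\gamma_1)^2$.

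**Theorem 4.3 (Price of myopia with learning).** *For either choice of weights, $\mathrm{PoM}\le1+\Omega/4$. If $M\to\infty$ and $M/N\to0$, the supremum of $\mathrm{PoM}$ over joint laws is $(1/4+o(1))M$. This holds even for positive losses and $\lambda=0$.*

*Proof.* See §A.7.

Independence therefore cannot be dropped from Theorem 3.1.

## 5 Related Work

**Proposals for active testing.** Farquhar et al. (2021) proved that the proportional oracle has zero variance for nonnegative losses. Ashouritaklimi et al. (2026) derived the myopic proposals studied here and proved their one-round optimality. Our starting variance decomposition is taken from these two papers.

The closest later result we know is Theorem 3 of Wu et al. (2026). It compares the equally weighted myopic oracle with a Bernoulli sampling design, and shows that the comparison depends on the sign imbalance of the residuals. It does not compare with the best sequential proposal. For a fixed predictor, Theorem 4.1 supplies that comparison. Proposition 4.2 shows that their oracle is asymptotically optimal under their condition $M\max_i a_i/\sum_i a_i\to0$.

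**Changing the estimator.** Owen and Zhou (2019) and Hamilton et al. (2025) study how to weight the rounds of an adaptive importance sampler. Owen and Zhou (2000) handle signed integrands by sampling their positive and negative parts separately. We keep the estimator fixed and optimise the proposals.

**Guarantees for greedy rules.** Mussmann (2026) bounds the approximation ratio of myopic Bayesian active learning for linear regression in terms of a leverage score. Feige et al. (2004) obtain a factor four for greedy min-sum set cover. Both concern deterministic selection with other objectives.

Our proofs borrow three standard devices:

- comparison of policies through the cost-to-go of one of them (Kakade and Langford, 2002);
- the exponential-clock representation of successive sampling (e.g. Gordon, 1983);
- the variance inequality of Bhatia and Davis (2000).

Lemma A.2 is similar in spirit to the inequalities for successive sampling in Yu (2012). We prove it directly.

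## 6 Discussion

We have found the exact worst-case cost of the myopic proposal in PPAT. With independent labels and a small sampling fraction it is a factor of four, and it is negligible when the scores are diffuse. Larger gains from planning require either a substantial sampling fraction or labels that are informative about one another.

The results concern the unmixed proposal and a fixed $\lambda$. The surrogate guarantees are computed under the surrogate's law and do not cover misspecification. No bounded ratio is possible after uniform mixing, since the optimum can be zero while the mixed proposal has positive variance.

Two questions remain open. We have not shown that $\Gamma(\rho)/2$ is the exact price for nonnegative losses when $\rho>0$. We also do not know whether a polynomial-time proposal can approach the optimum on every pool.

## A Mathematical Results

### A.1 Definitions

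Put $k=N-M$. For $S\subseteq[N]$, write $S-i=S\setminus\{i\}$ and $a(S)=\sum_{i\in S}a_i$. Let $p_i=a_i/a(S)$ be the myopic proposal on $S$. Define

$$b_{ij}=a_ia_j-\mathbb E[\zeta_i\zeta_j],\qquad b(S)=\sum_{i,j\in S}b_{ij},\qquad \chi(q)=\sum_{i\in S}\frac{(q_i-p_i)^2}{q_i}.$$

Sums over $i,j$ run over ordered pairs. We have $b_{ii}=0$, and Cauchy–Schwarz gives $0\le b_{ij}\le\kappa a_ia_j$ with $\kappa=2$. If all residuals are nonnegative, we may take $\kappa=1$.

Given the labels, the $\widehat R_m-R$ in (1) are martingale differences with conditional variances

$$\frac1{N^2}\Big[\sum_{i\in S_m}\frac{\zeta_i^2}{Q_m(i)}-\Big(\sum_{i\in S_m}\zeta_i\Big)^2\Big].$$

The draws depend only on observed labels. Given the observed history, the unobserved labels therefore retain their product law, and the bracket has conditional mean $c(S_m,Q_m)$, where

$$c(S,q)=\sum_{i\in S}\frac{a_i^2}{q_i}-\mathbb E\Big(\sum_{i\in S}\zeta_i\Big)^2=a(S)^2\chi(q)+b(S). \tag{3}$$

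Up to a factor that does not depend on $Q$, it follows that $\mathcal V(Q)$ equals $\sum_m w_{N-m+1}\,\mathbb E\,c(S_m,Q_m)$. Here

$$w_n=\frac1{n^2(n-1)^2}\quad\text{(LURE weights)},\qquad w_n=1\quad\text{(equal weights)}.$$

In both cases $w_n$ is nonincreasing in $n$, and $\omega=w_{k+1}/w_N$.

Set $F(S)=V(S)=0$ when $|S|=k$. For $|S|=n>k$, define

$$F(S)=w_nb(S)+\sum_ip_iF(S-i),\qquad V(S)=\inf_q\Big\{w_nc(S,q)+\sum_iq_iV(S-i)\Big\}.$$

By backward induction these are the myopic and optimal costs-to-go. Hence $\mathrm{PoM}=F([N])/V([N])$.

### A.2 The Effect of Removing One Point

Fix $S$ with $|S|=n>k$. Run the myopic proposal from $S$, and let $S^{(r)}$ be the unlabelled set when $r$ points remain. Unless limits are shown, $\sum_r$ runs over $k+1\le r\le n-1$. Define

$$W_{ij}=\sum_rw_r\,\mathbb P(i,j\in S^{(r)}),\qquad G=\sum_{i,j\in S}b_{ij}W_{ij},\qquad \Delta_i=G-F(S-i).$$

Then $F(S)=w_nb(S)+G$ and $\sum_ip_i\Delta_i=0$. If $F\le CV$ on all sets of size $n-1$, the recursion for $V$ gives

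$$CV(S)\ge Cw_nb(S)+G+\inf_q\Big\{Cw_na(S)^2\chi(q)-\sum_iq_i\Delta_i\Big\}. \tag{4}$$

**Lemma A.1 (Deletion).** *We have $-Y\le\Delta_i\le D_i$, where*

$$D_i=2\sum_{j\in S}b_{ij}W_{ij},\qquad Y=\sum_rw_r\,\mathbb E\big[b(S^{(r+1)})-b(S^{(r)})\big].$$

*Moreover,*

$$D_i\le2\kappa a_i\sum_rw_r\,\mathbb E\big[\mathbf 1\{i\in S^{(r)}\}\,a(S^{(r)}-i)\big]. \tag{5}$$

*Proof.* Give each point $j$ an independent exponential clock of rate $a_j$. The clocks ring in a myopic sampling order. Ignoring clock $i$ gives a myopic order on $S-i$. The set $T^{(r)}$ of its last $r$ points satisfies

$$S^{(r)}-i\subseteq T^{(r)}\subseteq S^{(r+1)}.$$

Now $\Delta_i=\sum_rw_r\mathbb E[b(S^{(r)})-b(T^{(r)})]$, and $b$ is monotone under inclusion. The two inclusions give the two bounds on $\Delta_i$. Finally, (5) follows from $b_{ij}\le\kappa a_ia_j$ and $b_{ii}=0$. ∎

### A.3 Three Comparison Lemmas

The first lemma shows that a set of points survives longest when all other scores are equal.

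**Lemma A.2 (Survival).** *Partition $S$ into nonempty sets $T$ and $U$. Put $u=|U|$, $\bar a=a(U)/u$ and $\theta=a(T)/\bar a$. Let $E_t$ be the event that the first $t$ myopic draws avoid $T$, and let $U_t$ be the part of $U$ left after these draws. For $s\in\{0,1\}$ and $0\le t\le u-s$,*

$$\mathbb E\big[\mathbf 1_{E_t}\,a(U_t)^s\big]\le\big((u-t)\bar a\big)^s\prod_{l=u-t+1}^{u}\frac l{l+\theta}.$$

*Proof.* We use induction on $t$. Equality holds when $t=0$ and when $(t,s)=(1,0)$. In all other cases $u\ge2$. Conditioning on the first draw and applying the induction hypothesis bounds the left side by

$$\sum_{j\in U}\frac{x_j}{u+\theta}\,\phi\big(a(U)-a_j\big),$$

where $x_j=a_j/\bar a$ and

$$\phi(y)=\Big(\frac{(u-t)y}{u-1}\Big)^s\prod_{l=u-t+1}^{u-1}\frac{ly}{ly+(u-1)a(T)} .$$

The function $\phi$ is a product of $s+t-1\le u-1$ log-concave factors, each with logarithmic derivative in $[0,1/y]$. At $y_0=(u-1)\bar a$ we therefore have $\sigma:=\bar a\,(\log\phi)'(y_0)\in[0,1]$. Log-concavity gives

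$$\phi\big(a(U)-a_j\big)\le\phi(y_0)\,e^{\sigma(1-x_j)}.$$

By convexity in $\sigma$ and the inequality $xe^{1-x}\le1$, we have $xe^{\sigma(1-x)}\le(1-\sigma)x+\sigma$. Since $\sum_jx_j=u$, the sum is at most $\phi(y_0)\,u/(u+\theta)$. This is the claimed bound. ∎

Next, for $z\ge0$, define

$$\Psi(z)=\sup_{x>0}xB(z-x),\qquad B(t)=\int_0^1e^{ty}\,dy .$$

Directly from the definition,

$$\Psi(0)=1,\qquad \Psi(2)\ge2,\qquad \Psi(z)\le\Psi(z+h)\le e^h\Psi(z)\quad(h\ge0). \tag{6}$$

A change of variables gives $\Gamma(\rho)=4\Psi\big(2\log\frac1{1-\rho}\big)$. In particular, $\Gamma$ is continuous on $[0,1)$. We also write

$$H_n=\sum_{l=k+1}^n\frac1l\le\log\frac nk,\qquad \Pi_r(\theta)=\prod_{l=r}^{n-1}\frac l{l+\theta}.$$

**Lemma A.3 (Discrete to continuous).** *For $n\ge k+2$, $\theta>0$ and $\alpha\ge0$,*

$$\sum_r\Big(\frac n{r+1}\Big)^\alpha\,\frac\theta r\,\Pi_r(\theta)\le\Psi(\alpha H_{n-1}).$$

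*Proof.* Put $H=H_{n-1}$. Divide $[0,H]$ into consecutive intervals of lengths $1/r$, in the order $r=n-1,\dots,k+1$. Let $X$ be a random time with hazard rate $r\log(1+\theta/r)$ on interval $r$.

The time $X$ falls in interval $r$ with probability $\Pi_{r+1}-\Pi_r=\theta\Pi_r/r$. That interval starts at $\sum_{l=r+1}^{n-1}1/l\ge\log(n/(r+1))$. The sum in the lemma is therefore at most

$$\mathbb E\big[e^{\alpha X}\mathbf 1\{X\le H\}\big]=\mathbb P(X\le H)+\int_0^H\alpha e^{\alpha s}\big[\mathbb P(X>s)-\mathbb P(X>H)\big]\,ds .$$

The quantity $r\log(1+\theta/r)$ increases with $r$, so the cumulative hazard is concave in time. Choose $\theta'$ with $\mathbb P(X>H)=e^{-\theta'H}$. Concavity gives $\mathbb P(X>s)\le e^{-\theta's}$ on $[0,H]$. The display is thus at most its value for an exponential time of rate $\theta'$, which is $\theta'H\,B(\alpha H-\theta'H)\le\Psi(\alpha H)$. ∎

**Lemma A.4 (Growth of $\Psi$).** *For each $z>0$ there is $\mu\in(0,1)$ such that*

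$$\Psi(z')\ge e^{\mu(z'-z)}\Psi(z)\quad\text{for all }z'\ge0, \tag{7}$$

$$2\Psi\big((3-\mu)z/2\big)\le4\Psi(z)-1 . \tag{8}$$

*Proof.* Let $L=(\log B)'$. This is the mean of an exponentially tilted uniform law, so it is increasing and takes values in $(0,1)$. The product formula for $\sinh$ gives

$$L(t)=\frac12+\sum_{j\ge1}\frac{2t}{t^2+4\pi^2j^2}.$$

Hence $L(0)=1/2$ and $L'\le1/12$.

The function $xB(z-x)$ tends to $0$ as $x\to0$, and tends to $1$ from above as $x\to\infty$. It therefore has a maximiser $x$. Set $\mu=1/x$ and $t=z-x$. The first-order condition reads

$$\mu=L(t),\qquad z=t+1/\mu. \tag{9}$$

Convexity of $\log B$ gives $\Psi(z')\ge xB(z'-x)\ge e^{\mu(z'-z)}\Psi(z)$, which is (7).

If two triples $(z,t,\mu)$ and $(z',t',\mu')$ satisfy (9) with $\mu'>\mu\ge1/2$, then

$$z'-z\ge12(\mu'-\mu)-\frac{\mu'-\mu}{\mu\mu'}\ge8(\mu'-\mu). \tag{10}$$

Put $h=(1-\mu)z/2$, so that $z+h=(3-\mu)z/2$. Let $\mu'$ correspond to a maximiser at $z+h$. Applying (7) at $z+h$ gives $\Psi(z+h)\le e^{\mu'h}\Psi(z)$. We bound $\mu'h$ in two cases.

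*Case $\mu\ge1/2$.* Integration by parts gives $t(1-L(t))=1-1/B(t)$. With (9) and $\Psi(z)=B(t)/\mu$, this yields $h=y/(2\mu)$, where $y=1-1/\Psi(z)\in[0,1]$. In particular $h\le y$. By (10), $\mu'\le\mu+h/8$, so

$$\mu'h\le y/2+y^2/8\le5y/8 .$$

Since $e^{5y/8}\le1+y$ on $[0,1]$, we obtain $\Psi(z+h)\le2\Psi(z)-1$. This implies (8).

*Case $\mu<1/2$.* Here $t=-v<0$. Using $e^v-1\ge v+v^2/2$,

$$\mu=\frac1v-\frac1{e^v-1}\ge\frac1{v+2},$$

so $z\le2$ by (9). Taking $z'=0$ in (7) and using (6) gives $\mu z\ge\log\Psi(z)\ge\log2+z-2$. Hence $h\le1-\frac12\log2<2/3$.

The triple $(2,0,1/2)$ satisfies (9), so (10) gives $\mu'\le1/2+h/8\le7/12$. Thus $\mu'h\le7/18<\log(3/2)$. It follows that $2\Psi(z+h)\le3\Psi(z)\le4\Psi(z)-1$. ∎

As $z\to\infty$, we have $\mu\ge z^{-1}\log\Psi(z)\ge z^{-1}\log B(z-1)\to1$. The maximiser $x$ therefore tends to $1$, and $\Psi(z)\sim e^{z-1}/z$. This proves (2).

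### A.4 The Upper Bound in Theorem 3.1

Put $\beta=e^{7/k}$ and $C_n=4\beta\Psi(2H_n)$. We prove by induction that $F(S)\le C_nV(S)$ whenever $|S|=n>k$. This suffices, because $C_N\le\beta\,\Gamma(M/N)$.

For $n=k+1$ we have $F=V$. Now let $n\ge k+2$, and write $C=C_{n-1}$ and $H=H_{n-1}$.

**Step 1: bounding the benefit of one removal.** Fix $i\in S$. Apply Lemma A.2 with $T=\{i\}$, $s=1$ and $t=n-r$. With (5), this gives

$$D_i\le4\theta\bar a^2\sum_rw_r(r-1)\Pi_r(\theta).$$

Also $w_na(S)^2\ge\bar a^2/n^2$. For $r\ge k+1$ we have $(r+1)^2/(r(r-1))\le e^{3/k}$. Lemma A.3 with $\alpha=2$ then gives

$$\frac{D_i}{w_na(S)^2}\le4\sum_r\frac{n^2}{r(r-1)}\,\frac\theta r\,\Pi_r(\theta)\le4e^{3/k}\Psi(2H)\le C. \tag{11}$$

**Step 2: reduction to pairs.** For any proposal $q$ we have $q_i\le2p_i+(q_i-p_i)^2/q_i$. Since $D_i\ge0$, Lemma A.1 and (11) imply

$$\sum_iq_i\Delta_i\le2\sum_ip_iD_i+Cw_na(S)^2\chi(q).$$

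By symmetry, $\sum_ip_iD_i=\sum_{i,j}b_{ij}W_{ij}(p_i+p_j)$. Substituting into (4) and using $C\le C_n$, we obtain

$$C\Big(V(S)-\frac{F(S)}{C_n}\Big)\ge\sum_{i\ne j}b_{ij}\big[(C-1)w_n-\Lambda_{ij}W_{ij}\big],$$

where

$$\Lambda_{ij}=2(p_i+p_j)-\Big(1-\frac C{C_n}\Big).$$

It remains to show that $\Lambda_{ij}W_{ij}\le(C-1)w_n$ for each pair $i\ne j$.

**Step 3: the bound for one pair.** Define $\theta$ as in Lemma A.2 for $T=\{i,j\}$, so that $p_i+p_j=\theta/(n-2+\theta)$. Take $\mu$ from Lemma A.4 at $z=2H$, and set

$$\nu=\mu\,\frac{n-2}{n+\mu}\in(0,1).$$

Then $0\le\mu-\nu\le3/n$. By (7), $C_n/C\ge1+2\mu/n$, and so

$$1-\frac C{C_n}\ge\frac{2\mu}{n+2\mu}=\frac{2\nu}{n-2+\nu}.$$

If $\theta\le\nu$, then $\Lambda_{ij}\le0$ and there is nothing to prove. Otherwise put $\tau=\theta-\nu>0$. The map $x\mapsto x/(n-2+x)$ has derivative at most $1/(n-2)$, so $\Lambda_{ij}\le2\tau/(n-2)$.

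Bernoulli's inequality $(1+1/l)^\nu\le1+\nu/l$ gives

$$\frac l{l+\theta}=\frac l{l+\nu}\cdot\frac{l+\nu}{l+\nu+\tau}\le\Big(\frac l{l+1}\Big)^\nu\frac{l+1}{l+1+\tau}.$$

Lemma A.2 with $s=0$ therefore yields

$$\mathbb P(i,j\in S^{(r)})\le\prod_{l=r-1}^{n-2}\frac l{l+\theta}\le\Big(\frac{r-1}{n-1}\Big)^\nu\Pi_r(\tau)\le\Big(\frac{r+1}n\Big)^\nu\Pi_r(\tau).$$

The weights satisfy

$$\frac{r\,w_r}{(n-2)\,w_n}=\frac{(n-1)^2}{n(n-2)}\cdot\frac{(r+1)^3}{r(r-1)^2}\cdot\Big(\frac n{r+1}\Big)^3\le e^{1/(3k)}\,e^{5/k}\Big(\frac n{r+1}\Big)^3 .$$

Combining these bounds and applying Lemma A.3 with $\alpha=3-\nu$,

$$\frac{\Lambda_{ij}W_{ij}}{w_n}\le2e^{16/(3k)}\sum_r\Big(\frac n{r+1}\Big)^{3-\nu}\frac\tau r\,\Pi_r(\tau)\le2e^{16/(3k)}\,\Psi\big((3-\nu)H\big).$$

Finally, $(\mu-\nu)H\le3\log(n/k)/n\le3/(ek)$, and $16/3+3/e<7$. By (6) and (8),

$$\frac{\Lambda_{ij}W_{ij}}{w_n}\le2\beta\,\Psi\big((3-\mu)H\big)\le\beta\big(4\Psi(2H)-1\big)\le C-1 .$$

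This completes the induction. ∎

### A.5 The Lower Bounds in Theorems 3.1 and 4.1

Let $M\to\infty$. For the LURE weights, assume also that $M/N\to\rho<1$. Take $\zeta_i=1$ for $i<N$, and let $a_N=\theta=O(N/\sqrt M)$. We use two laws for the last residual.

- **Signed case.** $\zeta_N=-\theta$. Set $\kappa_N=2$.
- **Nonnegative case.** $\zeta_N=\theta N$ with probability $N^{-2}$, and $\zeta_N=0$ otherwise. Set $\kappa_N=1-1/N$.

In both cases $b(S)=2\kappa_N\theta(|S|-1)\mathbf 1\{N\in S\}$.

**A non-myopic proposal.** While point $N$ is unlabelled, draw it with probability $\eta=M^{-1/4}$, and otherwise draw uniformly from the other points. Afterwards draw uniformly, at zero cost. Since $\theta=o(\eta N)$, equation (3) bounds the cost of each round of the first phase by

$$\frac{\theta^2}\eta+\frac{\eta N^2}{1-\eta}+2\theta N=(1+o(1))\,\eta N^2 .$$

Consequently,

$$V([N])\le(1+o(1))N^2\sum_{m=1}^M\eta(1-\eta)^{m-1}w_{N-m+1}\le(1+o(1))N^2w_N .$$

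The last step holds because a geometric variable with mean $1/\eta$ is $o_p(N)$, while $w_{N-m+1}/w_N$ is bounded and tends to $1$ for $m=o(N)$.

**The myopic proposal.** Its cost is exactly

$$F([N])=2\kappa_N\theta\sum_{r=k+1}^Nw_r(r-1)\prod_{l=r}^{N-1}\frac l{l+\theta}. \tag{12}$$

First take the LURE weights with $\rho>0$, and let $\theta\to\theta_0\in(0,\infty)$. The product in (12) equals $(1+o(1))(r/N)^{\theta_0}$ uniformly in $r$. A Riemann sum gives

$$\frac{F([N])}{N^2w_N}=2\kappa_N\,\theta_0\int_{1-\rho}^1x^{\theta_0-3}\,dx+o(1).$$

Optimising over $\theta_0$ gives the lower bounds $\Gamma(\rho)$ and $\Gamma(\rho)/2$ in the signed and nonnegative cases.

For equal weights, or for $\rho=0$, take $\theta\sim N/\sqrt M$. Rewrite (12) as

$$F([N])=2\kappa_N\sum_{r=k+1}^Nw_r(r-1)(r-1+\theta)\,\mathbb P(N\text{ is drawn when }r\text{ points remain}).$$

While point $N$ remains, each round draws it with probability at least $(1-o(1))M^{-1/2}$. It is thus drawn within $M^{3/4}=o(N)$ rounds with probability tending to one. Hence $F([N])\ge(2\kappa_N-o(1))N^2w_N$, which gives the lower bounds $4$ and $2$.

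The 0–1 pool of §3.2 realises the signed case, up to scale, with $\theta=(N-J)/J$. Here $J=N\widetilde R$ is any integer in $[1,N-1]$. Taking $J\sim N/(1+\theta_0)$ or $J\sim\sqrt M$ gives the two choices of $\theta$ above. Together with §A.4 and the continuity of $\Gamma$, this proves Theorem 3.1. ∎

### A.6 The Upper Bounds in Theorem 4.1 and Proposition 4.2

**Lemma A.5 (Two-sided criterion).** *Let $K,\alpha\ge0$. Suppose that, for all $S$ with $|S|=n>k$ and all $i\in S$,*

$$-\alpha w_nb(S)\le\Delta_i\le Kw_na(S)^2 .$$

*If $C\ge\max(K,1)$ and $C(C-1)\ge K\alpha$, then $F\le CV$.*

*Proof.* We use induction on $n$, starting from $F=V=0$ at $n=k$. Put $d_i=\Delta_i/(Cw_na(S)^2)\le1$. By the AM–GM inequality, $q_i(1-d_i)+p_i^2/q_i\ge2p_i\sqrt{1-d_i}$. Therefore

$$\frac{(q_i-p_i)^2}{q_i}-(q_i-p_i)d_i\ge-p_i\big(1-\sqrt{1-d_i}\big)^2\ge-p_id_i^2 .$$

Since $\sum_ip_i\Delta_i=0$, the infimum in (4) is at least $-\sum_ip_i\Delta_i^2/(Cw_na(S)^2)$.

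A centred variable in $[-x,y]$ has variance at most $xy$ (Bhatia and Davis, 2000). Hence $\sum_ip_i\Delta_i^2\le K\alpha w_n^2a(S)^2b(S)$. Substituting into (4),

$$CV(S)\ge F(S)+\Big(C-1-\frac{K\alpha}C\Big)w_nb(S)\ge F(S).\qquad∎$$

*Proof of the upper bounds in Theorem 4.1.* With equal weights, $Y$ telescopes and is at most $b(S)$. Moreover,

$$a_i\,\mathbb E\big[\mathbf 1\{i\in S^{(r)}\}\,a(S^{(r)})\big]=\mathbb E\big[\mathbf 1\{i\text{ is drawn from }S^{(r)}\}\,a(S^{(r)})^2\big].$$

Point $i$ is drawn at most once, so (5) gives $D_i\le2\kappa a(S)^2$. By Lemma A.1, we may apply Lemma A.5 with $\alpha=1$ and $C=K=2\kappa$, for $\kappa\in\{1,2\}$. This gives the bounds $4$ and $2$.

The LURE weights lie in $[w_N,\omega w_N]$, and the myopic proposal does not depend on the weights. The bound $2\omega$ follows. ∎

*Proof of Proposition 4.2.* On every set with more than $k$ points we have $p_i\le\delta/M$. By (5),

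$$D_i\le4M\omega w_n\,a_i\,a(S)\le4\omega\delta\,w_na(S)^2 .$$

One myopic draw removes a member of a given pair with probability at most $2\delta/M$. Hence $Y\le2\omega\delta\,w_nb(S)$.

Apply Lemma A.5 with $K=4\omega\delta$, $\alpha=2\omega\delta$ and $C=1+8\omega^2\delta^2$. Its conditions hold because $C-1=K\alpha$ and $1+8x^2\ge4x$ for all $x$. ∎

### A.7 Proof of Theorem 4.3

Identity (3) remains valid when all moments are conditioned on the observed history $h$. Write $a(h)$, $b(h)$ and $F(h)$ for the resulting total score, minimal one-round cost and myopic cost-to-go. By definition, $b(h)\le a(h)^2$.

**Upper bound.** Suppose $n$ points remain, and let $h'$ be the history after labelling a given point $i$. For each remaining pair $j,l$, conditional Cauchy–Schwarz gives

$$\mathbb E\big[a_j(h')a_l(h')\mid h,i\big]\le a_j(h)a_l(h).$$

The conditional mean of $\zeta_j\zeta_l$ is a martingale, and the terms of $b(h)$ involving $i$ are nonnegative. Hence $\mathbb E[b(h')\mid h,i]\le b(h)$. Iterating, and using $\sum_rw_r\le\Omega w_n$, we get

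$$0\le F_i:=\mathbb E[F(h')\mid h,i]\le\Omega w_nb(h).$$

Fix a proposal process, with cost-to-go $J$ and current proposal $q$. Put $t=\frac12\sum_i|q_i-p_i|$. Then $\sum_i(p_i-q_i)F_i\le t\,\Omega w_nb(h)$, and Cauchy–Schwarz gives $\chi(q)\ge4t^2$.

Let $C=1+\Omega/4$, and suppose that $F\le CJ$ after the next draw. Then

$$CJ(h)-F(h)\ge w_nb(h)\big[4Ct^2+C-1-\Omega t\big]\ge w_nb(h)\,\Omega\,\big(t-\tfrac12\big)^2\ge0 .$$

Backward induction gives $\mathrm{PoM}\le1+\Omega/4$. When $M\to\infty$ and $M/N\to0$, we have $\Omega\sim M$.

**Lower bound.** Take $\lambda=0$ and $0<\eta<1/4$. Let $\ell_1,\dots,\ell_{N-1}$ be independent, each equal to $1$ with probability $\eta$ and to $\eta$ otherwise. Their common score $a$ satisfies $(\mathbb E\ell_1)^2\le4\eta^2\le4\eta a^2$. Set $\ell_N=\varepsilon\,\psi(\ell_1,\dots,\ell_{N-1})$, where $\psi$ is an injection into $[1,2]$. Labelling point $N$ then reveals every loss.

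As $\varepsilon\to0$, the probability that the myopic proposal ever draws point $N$ tends to zero. While that point is unlabelled, at least $k$ other points remain in each round, so the round costs at least $k(k-1)(1-4\eta)a^2$. The limit inferior of the myopic cost is therefore at least $Mw_Nk(k-1)(1-4\eta)a^2$.

Now consider drawing point $N$ with probability $1/2$, and the others uniformly, until it is labelled. By (3), each such round costs at most $2N^2a^2+8\varepsilon^2$. The expected number of these rounds is at most $2$. Afterwards all losses are known and positive, so proportional sampling has zero cost.

Letting $\varepsilon\to0$ and then $\eta\to0$ shows that

$$\sup\mathrm{PoM}\ge\frac M4\cdot\frac{k(k-1)}{\omega N^2}.$$

The right side is $(1/4-o(1))M$ when $M/N\to0$. ∎
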